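\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T^2}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{\Large\bf H\"older continuity of the stress in three-dimensional isotropic sliding contact for every friction coefficient, with an application to a viscoelastic layer with damage and wear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We study a three-dimensional isotropic elastic body in unilateral contact with a rigid foundation that slides in a prescribed direction under Coulomb friction. For a $C^3$ contact surface, Lipschitz coefficients and regular data, we prove that the stress of every weak solution is H\"older continuous up to the contact surface, however large the friction coefficient $\mu$ is. Let $\beta=G/(\lambda+2G)$, where $\lambda,G$ are the Lam\'e moduli, and let $\theta=\frac12-\frac1\pi\arctan(\mu\beta)$. No exponent above $\theta$ is possible in general. We obtain every exponent below $\theta$ when $\mu\beta\le1/\sqrt3$. For larger $\mu\beta$, our exponent is within an absolute factor of $\theta$, and the factor tends to $1$ as $\mu\beta\to\infty$. As an application, we prove unique solvability, with no smallness condition, for a periodic viscoelastic layer with long memory, Archard wear and the untruncated Fr\'emond damage source.

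\section{Introduction}

Let $\Omega\subset\R^3$ be a domain occupied by an elastic body, and let $\Gamma$ be an open part of its boundary, with outward normal $\nu$. Along $\Gamma$ the body may touch a foundation that slides in the tangential direction $-n^*$, where $|n^*|=1$. Let $\mu\ge0$ be the friction coefficient, $g$ the gap and $k\ge0$ a constant. We consider displacements $u$ and pressures $p$ such that
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\sigma=\lambda(\operatorname{div}u)I+2G\eps(u),\qquad -\operatorname{Div}\sigma=f&\text{in }\Omega,\\
-\sigma_\nu=p,\qquad -\sigma_\tau=\mu\,p\,n^*&\text{on }\Gamma,\\
p\ge0,\qquad u_\nu\le g+kp,\qquad p\,(u_\nu-g-kp)=0&\text{on }\Gamma.
\end{array}\right.
\end{equation}
For $k=0$ the last line is Signorini's condition. For $k>0$ it is the normal compliance law $p=(u_\nu-g)^+/k$.

When $\mu=k=0$, \eqref{P} is the classical Signorini problem. Schumann \cite{Sch} proved that its solutions are $C^{1,\alpha}$ for some $\alpha>0$. For a flat boundary and constant moduli, Andersson \cite{And} obtained the optimal exponent $1/2$. R\"uland and Shi \cite{RS} recovered and extended this result by a reduction to the obstacle problem for the half-Laplacian.

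Much less is known with friction. The translation method gives Sobolev estimates when $\mu$ is small \cite{Jar,EJK}. Ballard \cite{Bal} studied the solvability of steady sliding. In two dimensions, Ballard and Iurlano proved a monotonicity property of the half-plane sliding operator \cite{BI1} and existence for large Coulomb friction \cite{BI2}. The explicit half-plane solutions \cite{Joh} show that the pressure can vanish at an edge of the contact zone with the exponent
\begin{equation}\label{theta}
\theta(\gamma)=\frac12-\frac1\pi\arctan\gamma,\qquad \gamma=\mu\beta,\qquad \beta=\frac{G}{\lambda+2G}.
\end{equation}
We know of no published theorem that gives a continuous pressure for \eqref{P} with $k=0$ and $\mu>0$.

The question matters for wear, because Archard's law makes the wear rate proportional to the pressure at each point. Our starting point is the sliding model of Chu, Chen, Huang and Xiao \cite{CCHX}, which builds on \cite{SPS} and includes long memory, damage and wear. In that model, friction and wear depend on a Lipschitz compliance function, and the reaction of the unilateral constraint enters neither law. The existence theorem needs the viscosity to dominate $(1+\|\mu\|_\infty)$ times the Lipschitz constant. It also needs a Lipschitz damage source, whereas Fr\'emond's source \cite{FN}, which motivates the model, is singular in the damage and quadratic in the strain. Pointwise stress bounds that survive the rigid limit are a natural way to address these points.

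This paper makes two contributions. The first, Theorem \ref{main}, concerns a $C^3$ surface, Lipschitz $\lambda$, $G$ and $\mu n^*$, and data $f\in L^6$, $g\in C^2$. It gives a local $C^{1,\alpha}$ estimate for all weak solutions of \eqref{P}, for every $\mu$ and uniformly in $k\ge0$. If $\gamma\le1/\sqrt3$, the estimate holds for all $\alpha<\theta(\gamma)$, and $\theta(\gamma)$ cannot be increased. This range contains all $\mu\le1.15$ when Poisson's ratio is nonnegative, and all $\mu\le2$ when it is $0.3$. For $\gamma>1/\sqrt3$ we determine the best exponent up to an absolute factor, and asymptotically as $\gamma\to\infty$. Its exact value in that range, and the endpoint $\alpha=\theta(\gamma)$, are left open. The second contribution, Theorem \ref{appl}, is the unique solvability of a variant of the model of \cite{CCHX} in a periodic layer. There the friction and wear laws use the full pressure, the damage source is Fr\'emond's, and $\mu$ is arbitrary.

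The proof rests on one identity. On a half-space, the pressure $p$ and the suitably normalized deformed gap $h$ satisfy, up to terms coming from the data,
\begin{equation}\label{key}
\bigl(\sqrt{-\Delta}+b\cdot\nabla\bigr)p+\Delta h=0\quad\text{in }\R^2,\qquad b=\mu\beta n^*.
\end{equation}
Both operators in \eqref{key} obey the maximum principle for every $b$. This leads to a Liouville theorem for every friction coefficient. Moreover, the operator $h\mapsto p$ turns out to obey the maximum principle exactly when $|b|\le1/\sqrt3$, and this gives the sharp Liouville theorem.

Several tools are borrowed. The reduction to a boundary operator follows \cite{Sch,RS}, and the derivation of estimates from a Liouville theorem follows Simon \cite{Sim}. Lemma \ref{carleman} is Carleman's differential inequality, in the form used in \cite{ACF}. Convexity of blow-ups is central to the theory of nonlocal obstacle problems \cite{CRS}. The exponent $\theta(|b|)$ is also the optimal one in the obstacle problem for $\sqrt{-\Delta}+b\cdot\nabla$ \cite{FR,FRS}. Our obstacle operator is a different one, namely $-\Delta(\sqrt{-\Delta}+b\cdot\nabla)^{-1}$. By Lemma \ref{kernel}, its kernel has the positivity required in \cite{FRS} only for $|b|<1/\sqrt3$. Two-phase problems with a different operator in each phase appear in \cite{CDS} and, for the Laplacian paired with a fractional Laplacian, in \cite{AM}.

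Section 2 collects standard facts. Section 3 states and proves the regularity theorem. Section 4 treats the viscoelastic problem.

\section{Preliminaries}

We write $s^\pm=\max\{\pm s,0\}$ and denote by $[\,\cdot\,]_\alpha$ the H\"older seminorm on $\R^2$. Let $\T=(\R/2\pi\mathbb Z)^2$ and $\Pi=\T\times(0,1)$. We identify $\T$ with the face $x_3=0$ of $\Pi$, where $\nu=-e_3$. For constants $G>0$ and $\lambda>-2G/3$, put $\mathbb C\eps=\lambda(\operatorname{tr}\eps)I+2G\eps$ and
$$V=\{v\in H^1(\Pi;\R^3): v=0\text{ at }x_3=1\},\qquad a(u,v)=\int_\Pi\mathbb C\eps(u):\eps(v).$$
By Korn's inequality, $a$ is coercive on $V$.

Given $0<\alpha<1/2$, we use three spaces $X_i$ of pairs $(u,p)$ and three spaces $Y_i$ of data $(F,f,\tau,g)$. Here $u,F,f$ are defined on $\Pi$ and $p,\tau,g$ on $\T$:
$$\begin{array}{ll}
X_0=V\times H^{-1/2},&Y_0=L^2\times L^2\times H^{-1/2}\times H^{1/2},\\
X_1=(V\cap H^2)\times H^{1/2},&Y_1=H^1\times L^2\times H^{1/2}\times H^{3/2},\\
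X_2=(V\cap C^{1,\alpha})\times C^{\alpha},\quad&Y_2=C^\alpha\times L^6\times C^\alpha\times C^{1,\alpha}.
\end{array}$$
The first lemma is the classical energy, $H^2$ and Schauder theory of the Lam\'e system, with a displacement condition on one face and a traction condition on the other (see \cite{ADN}; recall that $W^{2,6}(\Pi)\subset C^{1,1/2}$).

\begin{lemma}\label{linear}
For $i=0,1,2$, the solution $u\in V$ of
$$a(u,v)=\int_\Pi(F:\nabla v+f\cdot v)+\langle\tau,v\rangle,\qquad\forall v\in V,$$
defines a bounded linear map from the first three factors of $Y_i$ to the first factor of $X_i$.
\end{lemma}

\begin{lemma}[see \cite{Bre,SM}]\label{VI}
Let $Z$ be a real Hilbert space. Let $A:Z\to Z^*$ be Lipschitz and strongly monotone, and let $\Phi:Z\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Then $Az+\partial\Phi(z)\ni0$ has exactly one solution.
\end{lemma}

Fix $b\in\R^2$ and let $\gamma=|b|$. On $\R^2$ define
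$$\Lambda z(x)=\sqrt{-\Delta}\,z(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{z(x)-z(y)}{|x-y|^3}\,dy,\qquad M=\Lambda+b\cdot\nabla,\qquad M_k=M-k\Delta.$$
Call a continuous function $z$ \emph{sublinear} if $|z(x)|\le C(1+|x|)^s$ for some $s<1$. Then $M_kz$ is a tempered distribution, since $\Lambda\phi=O(|x|^{-3})$ for Schwartz functions $\phi$.

\begin{lemma}\label{basic}
Let $k\ge0$ and let $z$ be sublinear.
\begin{itemize}
\item[(a)] If $M_kz=0$ in an open set, then $z$ is smooth there. If $M_kz=0$ in $\R^2$, then $z$ is constant.
\item[(b)] If $z\ge0$, $z(x_0)=0$ and $z$ is $C^2$ near $x_0$, then
$M_kz(x_0)\le-\frac1{2\pi}\int z(y)|x_0-y|^{-3}dy$.
\item[(c)] Let $|e|=1$, $s=x\cdot e$ and $0<\vartheta<1$. Then $M(s^+)^\vartheta$ is the locally integrable function equal to
$$\vartheta(\cot\pi\vartheta+b\cdot e)\,s^{\vartheta-1}\ \text{ for }s>0,\qquad -\frac{\vartheta}{\sin\pi\vartheta}\,|s|^{\vartheta-1}\ \text{ for }s<0.$$
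\end{itemize}
\end{lemma}
\begin{proof}
The symbol $|\xi|+ib\cdot\xi+k|\xi|^2$ is elliptic, and it is smooth and nonzero for $\xi\ne0$. For a cutoff $\eta$, the function $M_k((1-\eta)z)$ is smooth in the interior of $\{\eta=1\}$. Elliptic regularity for $\eta z$ gives the first claim of (a). If $M_kz=0$ everywhere, then $\hat z$ is supported at the origin, so $z$ is a sublinear polynomial. Part (b) follows from $\nabla z(x_0)=0$ and $\Delta z(x_0)\ge0$. For (c), differentiate at the boundary the harmonic extension $r^\vartheta\sin(\vartheta(\pi-\phi))/\sin\pi\vartheta$ of $(s^+)^\vartheta$.
\end{proof}

Finally, let $S$ be the Fourier multiplier on $\T$ with symbol $(|\xi|+ib\cdot\xi)/|\xi|^2$ for $\xi\neq0$, and $0$ for $\xi=0$. Then
\begin{equation}\label{SM}
-\Delta S=M.
\end{equation}
The components of $\nabla S$ are polynomials in the Riesz transforms. Hence $S$ is bounded from $C^\alpha$ to $C^{1,\alpha}$ and from $L^4$ to $W^{1,4}$.

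\section{H\"older regularity for problem \eqref{P}}

The result is local. Let $B$ be a ball centred at $x_0\in\partial\Omega$, and let $\Gamma=\partial\Omega\cap B$. We make the following assumptions.
\begin{itemize}
\item[H($\Gamma$):] $\Gamma$ is a $C^3$ surface, and $\Omega$ lies on one side of it.
\item[H($\mathbb C$):] $\lambda$ and $G$ are Lipschitz on $\overline{\Omega\cap B}$, with $G>0$ and $3\lambda+2G>0$.
\item[H($\mu$):] $m=\mu n^*$ is a Lipschitz tangent vector field on $\Gamma$.
\item[H($f$):] $f\in L^6(\Omega\cap B;\R^3)$, $g\in C^2(\overline\Gamma)$, and $k\ge0$ is constant.
\end{itemize}
With $h=g-u_\nu$, the last line of \eqref{P} reads
\begin{equation}\label{law}
p\ge0,\qquad h+kp\ge0,\qquad p\,(h+kp)=0.
\end{equation}
For $p\in H^{-1/2}_{\rm loc}$ and $h\in H^{1/2}_{\rm loc}$, we interpret \eqref{law} in the usual way. If $k>0$, it means $p=h^-/k$. If $k=0$, it means $p\ge0$, $h\ge0$ and $\langle p,\eta h\rangle=0$ for all compactly supported Lipschitz $\eta$.

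A \emph{weak solution} of \eqref{P} in $B$ is a pair $(u,p)\in H^1(\Omega\cap B;\R^3)\times H^{-1/2}_{\rm loc}(\Gamma)$ that satisfies \eqref{law} and
\begin{equation}\label{weak}
\int_{\Omega\cap B}\sigma:\eps(v)=\int_{\Omega\cap B}f\cdot v-\langle p,(\nu+m)\cdot v\rangle
\end{equation}
for all $v\in H^1(\Omega\cap B;\R^3)$ vanishing near $\partial B$.

\begin{theorem}\label{main}
There exist an absolute constant $c_0>0$ and a function $\alpha_*:[0,\infty)\to(0,\frac12]$ with
\begin{equation}\label{astar}
\alpha_*=\theta\ \text{ on }\bigl[0,1/\sqrt3\,\bigr],\qquad c_0\theta\le\alpha_*\le\theta\ \text{ on }[0,\infty),\qquad\lim_{\gamma\to\infty}\frac{\alpha_*(\gamma)}{\theta(\gamma)}=1,
\end{equation}
such that the following statements hold.
\begin{itemize}
\item[(i)] Assume H($\Gamma$), H($\mathbb C$), H($\mu$) and H($f$). Let $\gamma=(\mu\beta)(x_0)$ and $0<\alpha<\alpha_*(\gamma)$. Then there is a ball $B'$ centred at $x_0$ such that every weak solution of \eqref{P} in $B$ satisfies
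$$\|u\|_{C^{1,\alpha}(\overline\Omega\cap B')}+\|p\|_{C^\alpha(\Gamma\cap B')}\le C\bigl(\|u\|_{H^1(\Omega\cap B)}+\|f\|_{L^6}+\|g\|_{C^2}\bigr).$$
Neither $B'$ nor $C$ depends on $k$, $f$, $g$ or the solution.
\item[(ii)] Let $\Omega$ be a half-space, let $\lambda,G,m$ be any admissible constants, and let $k=0$, $f=0$. Then, in some ball $B$, there are a smooth $g$ and a weak solution whose pressure is not $C^\alpha$ near $x_0$ for any $\alpha>\theta(\mu\beta)$.
\end{itemize}
\end{theorem}

The proof goes through two auxiliary problems. The first describes blow-up limits.

\begin{problem}\label{entire}
Given $b\in\R^2$, $k\ge0$ and $0<\alpha<1/2$, find $p\in C(\R^2)$ and $h\in C^1(\R^2)$ that satisfy \eqref{law} and
$$[p]_\alpha+[\nabla h]_\alpha<\infty,\qquad Mp+\Delta h=0\quad\text{in }\mathcal D'(\R^2).$$
\end{problem}

We show that $p$ must be constant when $\alpha$ is small. The first step is that otherwise the region without contact is large.

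\begin{lemma}\label{carleman}
Let $(p,h)$ solve Problem \ref{entire}, with $p$ nonconstant. Let $D=\{h>0\}$, and let $\omega(s)\in[0,2\pi]$ be the angular measure of $D\cap\partial B_s$. Then $p=0$ on $D$. In $\{p>0\}$, the function $p$ is smooth and $M_kp=0$. Moreover $D\neq\emptyset$, and there is a constant $C$ such that
\begin{equation}\label{carl}
\int_1^R\omega(s)\frac{ds}s\ge\pi(1-\alpha)\log R-C,\qquad\forall R\ge1.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{law}, $H:=h^+$ equals $h+kp$, and $pH=0$. Thus $p=0$ on $D$ and $M_kp+\Delta H=0$. Lemma \ref{basic}(a) gives the claims on $\{p>0\}$. It also shows that $H\not\equiv0$, since $p$ is not constant. As $H$ vanishes where $p>0$, it is not constant either.

In $D$ we have
$$\Delta H(x)=-\Lambda p(x)=\frac1{2\pi}\int\frac{p(y)}{|x-y|^3}\,dy\ge0.$$
So $H$ is nonnegative, locally Lipschitz and subharmonic in $\R^2$. Put $\mathcal E(r)=\int_{B_r}|\nabla H|^2$. Subharmonicity gives $\mathcal E(r)\le\int_0^{2\pi}rHH_r\,d\phi$ for a.e.\ $r$. If $0<\omega(r)<2\pi$, Wirtinger's inequality on each arc of $D\cap\partial B_r$ yields
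$$r\mathcal E'(r)=\int_0^{2\pi}(r^2H_r^2+H_\phi^2)\,d\phi\ge\int_0^{2\pi}\Bigl(r^2H_r^2+\frac{\pi^2}{\omega^2}H^2\Bigr)d\phi\ge\frac{2\pi}{\omega}\,\mathcal E(r).$$
Since $\pi/\omega\ge2-\omega/\pi$, we get $r\mathcal E'\ge2(2-\omega/\pi)\mathcal E$. This inequality is trivial when $\omega=2\pi$. It also holds when $\omega=0$, because then $\mathcal E(r)=0$.

For large $R$, Caccioppoli's inequality gives $0<\mathcal E(R)\le C\sup_{B_{2R}}H^2\le CR^{2+2\alpha}$. Integrating the differential inequality, we find $\int_1^R(2-\omega/\pi)\,ds/s\le(1+\alpha)\log R+C$. This is \eqref{carl}.
\end{proof}

\begin{lemma}\label{all}
There is a function $\alpha_0$ on $[0,\infty)$ with
$$\inf_{\gamma\ge0}(1+\gamma)\alpha_0(\gamma)>0,\qquad\liminf_{\gamma\to\infty}\pi\gamma\,\alpha_0(\gamma)\ge1,$$
such that $p$ is constant in every solution of Problem \ref{entire} with $\alpha<\alpha_0(|b|)$.
\end{lemma}
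\begin{proof}
Suppose that $p$ is not constant. The pair $(p(Rx),h(Rx)/R)$ solves the problem with parameter $k/R$, so we may assume $k\le1$. We construct a radial barrier adapted to the set $D$ of Lemma \ref{carleman}.

\emph{Step 1: the contribution of one circle.} For $\omega\in[0,2\pi]$, put $\bar\omega=\min\{\omega,5\pi/3\}$ and
$$j_\omega(r)=\frac1{2\pi}\int_{|\phi|<\bar\omega/2}(1+2r\cos\phi+r^2)^{-3/2}\,d\phi,\qquad r\ge0.$$
This function is comparable to $\omega(1+r)^{-3}$, with absolute constants. Among subsets of $\partial B_s$ of given length, the arc opposite to $x$ minimizes the integral of $|x-y|^{-3}$. Therefore
\begin{equation}\label{circle}
\frac1{2\pi}\int_{D\cap\partial B_s}\frac{d\mathcal H^1(y)}{|x-y|^3}\ge s^{-2}j_{\omega(s)}(|x|/s).
\end{equation}
Since $\int_0^\infty(1+2r\cos\phi+r^2)^{-3/2}dr=(1+\cos\phi)^{-1}$, we also have
$$\int_0^\infty j_\omega\,dr=\frac1\pi\tan\frac{\bar\omega}4\ge\frac1\pi+\frac{\omega-\pi}{2\pi}.$$
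For $\omega\le5\pi/3$ the inequality follows from convexity. For larger $\omega$ it follows from $\tan(5\pi/12)=2+\sqrt3>1+\pi/2$.

Fix $N\ge2$ and $\chi\in C_c^\infty((0,N);[0,1])$ with $\chi=1$ on $[1/N,N/2]$. Define
$$\Psi_\omega(x)=\int_0^{|x|}\chi j_\omega\,dr,\qquad A(\omega)=\int_0^\infty\chi j_\omega\,dr.$$
There is an absolute constant $C_0$ such that
\begin{equation}\label{Aomega}
0\le A(\omega)\le2,\qquad A(\omega)\ge\frac1\pi+\frac{\omega-\pi}{2\pi}-\frac{C_0}N.
\end{equation}
The function $\Psi_\omega-A(\omega)$ is supported in $B_N$. Its $C^2$ norm is at most $\omega$ times a constant depending on $N$. Hence $|\Lambda\Psi_\omega(x)|+|\Delta\Psi_\omega(x)|\le C_Nj_\omega(|x|)$, where we may take $C_N\ge2$. Also $|\nabla\Psi_\omega(x)|\le j_\omega(|x|)$. Since $k\le1$, for $s\ge1$ we obtain
\begin{equation}\label{block}
\bigl|M_k[\Psi_\omega(\cdot/s)](x)\bigr|\le(\gamma+C_N)\,s^{-1}j_\omega(|x|/s).
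\end{equation}

\emph{Step 2: the barrier.} Let $\delta=(\gamma+C_N+1)^{-1}\le1/3$. Put $c(s)=1$ for $s\le N$. On the intervals $[N^i,N^{i+1}]$, $i\ge1$, define successively
$$c(s)=1+\delta\int_1^{s/N}c(t)A(\omega(t))\frac{dt}t.$$
Then $0\le sc'(s)\le2\delta c(s)$. So $c(s)\le s^{2\delta}$ for $s\ge1$, and $c(s/N)\ge N^{-2\delta}c(s)$. It follows that $sc'(s)\ge\delta N^{-2\delta}A(\omega(s/N))\,c(s)$ for a.e.\ $s>N$. By \eqref{carl} and \eqref{Aomega},
\begin{equation}\label{growth}
\log c(R)\ge\rho\log R-C,\qquad\rho:=\delta N^{-2\delta}\Bigl(\frac1\pi-\frac{C_0}N-\frac\alpha2\Bigr).
\end{equation}
Now set
$$W(x)=1+\delta\int_1^\infty c(s)\Psi_{\omega(s)}(x/s)\frac{ds}s,\qquad J(x)=\frac1{2\pi}\int_D\frac{W(y)}{|x-y|^3}\,dy.$$
All the $\Psi_\omega$ vanish in a fixed neighbourhood of the origin. Thus $W$ is smooth and $W=O(|x|^{2\delta})$ at infinity. Also $W(x)\ge c(|x|)$, because $\Psi_\omega(x/s)=A(\omega)$ for $s\le|x|/N$. Fubini's theorem, \eqref{block} and \eqref{circle} give
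\begin{equation}\label{super}
|M_kW(x)|\le(1-\delta)\int_1^\infty c(s)s^{-2}j_{\omega(s)}(|x|/s)\,ds\le(1-\delta)J(x).
\end{equation}

\emph{Step 3: comparison.} Suppose that $\rho>\alpha$. By \eqref{growth}, $p/W$ tends to zero at infinity, so it attains a maximum $\varkappa>0$ at some point $\bar x$. Since $p(\bar x)>0$, we have $M_kp(\bar x)=0$ and $0<J(\bar x)<\infty$. The function $\varkappa W-p$ is nonnegative, vanishes at $\bar x$, and equals $\varkappa W$ on $D$. Lemma \ref{basic}(b) gives $M_kW(\bar x)\le-J(\bar x)$, which contradicts \eqref{super}.

Hence $\rho\le\alpha$. For $N>\max\{2,\pi C_0\}$ this implies
$$\alpha\ge a_N(\gamma):=\frac{N^{-2\delta}}{\gamma+C_N+2}\Bigl(\frac1\pi-\frac{C_0}N\Bigr).$$
For fixed $N$, the product $(1+\gamma)a_N(\gamma)$ has a positive lower bound, and it tends to $1/\pi-C_0/N$ as $\gamma\to\infty$. So $\alpha_0=\sup_Na_N$ has the required properties.
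\end{proof}

To reach the exact exponent, we study the operator that sends $h$ to $p$.

\begin{lemma}\label{kernel}
Let $L$ be the Fourier multiplier on $\R^2$ with symbol $|\xi|^2/(|\xi|+ib\cdot\xi)$. There is $d\in\R^2$ such that, for Schwartz functions $z$,
\begin{equation}\label{Lrep}
Lz(x)=\int\bigl(z(x)-z(x-y)-\mathbf 1_{|y|<1}\,y\cdot\nabla z(x)\bigr)K(y)\,dy+d\cdot\nabla z(x).
\end{equation}
Here, with $q=\gamma/\sqrt{1+\gamma^2}$ and $\phi$ the angle between $y$ and $b$,
$$K(y)=\frac{1-3q\cos\phi+2q^2}{2\pi(1+\gamma^2)(1-q\cos\phi)^3\,|y|^3}.$$
If $\gamma\le1/\sqrt3$, then $K>0$ a.e. If $\gamma>1/\sqrt3$, then $K$ changes sign.
\end{lemma}
\begin{proof}
Write $(|\xi|+ib\cdot\xi)^{-1}=\int_0^\infty e^{-t|\xi|-itb\cdot\xi}dt$. By the formula for the Poisson kernel, this is the Fourier transform of
$$E(y)=\frac1{2\pi}\int_0^\infty\frac{t\,dt}{(t^2+|y-tb|^2)^{3/2}}=\frac1{2\pi(1+\gamma^2)\,|y|\,(1-q\cos\phi)}.$$
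So $L$ is convolution with $-\Delta E$. In polar coordinates, $\Delta(Z(\phi)/r)=(Z+Z'')/r^3$. For $Z=(1-q\cos\phi)^{-1}$ one computes
$$Z+Z''=(1-3q\cos\phi+2q^2)Z^3.$$
Hence $\Delta E=K$ away from the origin.

Consequently $L$ and the integral in \eqref{Lrep} differ by a differential operator with constant coefficients. Both symbols vanish at $0$ and are $o(|\xi|^2)$ at infinity, so this operator has the form $d\cdot\nabla$. Finally, the minimum of the numerator of $K$ is $(1-q)(1-2q)$. It is nonnegative exactly when $q\le1/2$, that is, when $\gamma\le1/\sqrt3$.
\end{proof}

\begin{lemma}\label{sharp}
If $\gamma\le1/\sqrt3$ and $\alpha<\theta(\gamma)$, then $p$ is constant in every solution of Problem \ref{entire}.
\end{lemma}
\begin{proof}
\emph{Step 1: second differences.} For $\ell\in\R^2$, write $\delta_\ell^2z=z(\cdot+\ell)+z(\cdot-\ell)-2z$. Fix $\ell$ and put $U=\delta^2_\ell h$ and $P=\delta_\ell^2p$. We have
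\begin{equation}\label{second}
\|\delta_\ell^2h\|_\infty\le2[\nabla h]_\alpha|\ell|^{1+\alpha}.
\end{equation}
The functions $U$, $\nabla U$ and $P$ are bounded, and $[\nabla U]_\alpha<\infty$. Thus \eqref{Lrep} defines a bounded continuous function $LU$.

We claim that $LU=P$. Let $\hat\phi\in C_c^\infty(\R^2\setminus\{0\})$. Then $\phi=M^*\phi_1$ for a function $\phi_1$ of the same kind, and
$$\int(LU-P)\phi=-\langle\Delta U+MP,\phi_1\rangle=0.$$
So $LU-P$ is a bounded polynomial, hence a constant. Test it against $\eta_R=R^{-2}\eta(\cdot/R)$, where $\eta\in C_c^\infty$ and $\int\eta=1$. We have $\int\eta_RLU\to0$, because $\|L^*\eta_R\|_{L^1}=O(1/R)$. We have $\int\eta_RP\to0$, because $P$ is a first difference of a bounded function. The constant is therefore zero.

Next, $P(x)\ge0$ whenever $U(x)<0$. This is clear if $p(x)=0$. If $p(x)>0$, the nonnegative function $h+kp$ vanishes at $x$, so $U(x)+kP(x)\ge0$. Then $U(x)<0$ forces $P(x)>0$.

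\emph{Step 2: $h$ is convex.} Suppose that $\inf U=-\varkappa<0$, and choose $x_j$ with $U(x_j)\to-\varkappa$. A subsequence of $U(x_j+\cdot)$ converges in $C^1_{\rm loc}$ to a function $U_\infty$, which attains its minimum $-\varkappa$ at $0$. By Step 1 and dominated convergence,
$$0\le\lim_jLU(x_j)=\int\bigl(U_\infty(0)-U_\infty(-y)\bigr)K(y)\,dy.$$
Since $K>0$ a.e., we get $U_\infty\equiv-\varkappa$. For each integer $n\ge1$, it follows that
$$\delta^2_{n\ell}h(x_j)=\sum_{|i|<n}(n-|i|)\,U(x_j+i\ell)\longrightarrow-\varkappa n^2\qquad(j\to\infty).$$
For large $n$ this contradicts \eqref{second}. Thus $\delta_\ell^2h\ge0$ for all $\ell$, and $h$ is convex.

\emph{Step 3: a half-plane barrier.} Suppose that $p$ is not constant. By Lemma \ref{carleman}, $\{h\le0\}$ is a proper closed convex set that contains $\{p>0\}$. After a translation, it lies in $\{x\cdot e\ge1\}$ for some unit vector $e$. Hence $p\le[p]_\alpha((x\cdot e-1)^+)^\alpha$.

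Take $\alpha<\vartheta<\theta(\gamma)$ and $W=((x\cdot e)^+)^\vartheta$. We have $\cot\pi\vartheta>\gamma$, and $\Delta W<0$ in $\{x\cdot e>0\}$. By Lemma \ref{basic}(c), $M_kW>0$ in that half-plane.

The number $\varkappa=\sup_{x\cdot e>0}p/W$ is positive and finite. Along a maximizing sequence, $x\cdot e$ stays in a compact subset of $(1,\infty)$. Translate $p$ orthogonally to $e$ and pass to a locally uniform limit $p_\infty$. Then $0\le p_\infty\le\varkappa W$, with $p_\infty(\bar x)=\varkappa W(\bar x)>0$ at some point $\bar x$. Moreover $M_kp_\infty=0$ in $\{p_\infty>0\}$. Lemma \ref{basic}(a),(b) now give
$$0<\varkappa M_kW(\bar x)=M_k(\varkappa W-p_\infty)(\bar x)\le0,$$
which is impossible.
\end{proof}

Define $\alpha_*=\theta$ on $[0,1/\sqrt3]$ and $\alpha_*=\min\{\alpha_0,\theta\}$ on $(1/\sqrt3,\infty)$. The function $(1+\gamma)\theta(\gamma)$ is bounded, and $\pi\gamma\theta(\gamma)\to1$ as $\gamma\to\infty$. So \eqref{astar} follows from Lemma \ref{all}.

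\begin{lemma}\label{apriori}
Let $0<\alpha<\alpha_*(|b|)$ and $k>0$. Let $p\in C^\alpha(\T)$, $\varphi\in C^{1,\alpha}(\T)$ and $h=Sp+\varphi$. If \eqref{law} holds, then
$$\|p\|_{C^\alpha}\le C\bigl(\|\varphi\|_{C^{1,\alpha}}+\|p\|_{H^{-1/2}}\bigr),$$
where $C$ depends only on $\alpha$ and $b$.
\end{lemma}
\begin{proof}
Otherwise there are $k_j,p_j,\varphi_j,h_j$ as in the statement, with $\|p_j\|_\infty+[p_j]_\alpha=1$, $\varphi_j\to0$ in $C^{1,\alpha}$ and $p_j\to0$ in $H^{-1/2}$. By compactness $p_j\to0$ uniformly, so $[p_j]_\alpha\to1$. Choose $x_j\in\R^2$, $r_j>0$ and unit vectors $e_j$ with $p_j(x_j)-p_j(x_j+r_je_j)\ge r_j^\alpha/2$. Replace $p_j,h_j,\varphi_j,k_j$ by
$$r_j^{-\alpha}p_j(x_j+r_j\,\cdot),\qquad r_j^{-1-\alpha}h_j(x_j+r_j\,\cdot),\qquad r_j^{-1-\alpha}\varphi_j(x_j+r_j\,\cdot),\qquad k_j/r_j.$$
The new quantities satisfy \eqref{law} and, by \eqref{SM},
\begin{gather}
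[p_j]_\alpha\le1,\qquad[\nabla h_j]_\alpha\le C,\qquad Mp_j+\Delta h_j=\Delta\varphi_j\to0\ \text{ in }\mathcal D'(\R^2),\nonumber\\
p_j(0)-p_j(e_j)\ge1/2.\label{osc}
\end{gather}
In particular $p_j(0)\ge1/2$. After passing to a subsequence, one of three cases occurs.

\emph{Case 1: $k_j\to\infty$.} We have $p_j\ge-h_j/k_j$, with equality at $0$. With $a_j=-\nabla h_j(0)/k_j$, this gives
$$|x|^\alpha\ge p_j(x)-p_j(0)\ge a_j\cdot x-C|x|^{1+\alpha}/k_j.$$
Thus $\limsup|a_j|\le R^{\alpha-1}$ for every $R>0$, so $a_j\to0$. Taking $x=e_j$ contradicts \eqref{osc}.

\emph{Case 2: $k_j\to k<\infty$ and $p_j(0)\to\infty$.} On each ball, $p_j>0$ and $h_j=-k_jp_j$ for large $j$. A subsequence of $p_j-p_j(0)$ converges locally uniformly, and it is dominated by $|x|^\alpha$. Its limit $z$ solves $M_kz=0$ in $\R^2$. By Lemma \ref{basic}(a), $z$ is constant, contrary to \eqref{osc}.

\emph{Case 3: $k_j\to k<\infty$ and $p_j(0)$ is bounded.} For $|x|^\alpha<1/2$ we have $p_j>0$, so $h_j=-k_jp_j$ is uniformly bounded on that disc. Together with $[\nabla h_j]_\alpha\le C$, this bounds $h_j$ in $C^{1,\alpha}_{\rm loc}(\R^2)$. A subsequence of $(p_j,h_j)$ therefore converges to a solution $(p,h)$ of Problem \ref{entire}. By \eqref{osc}, $p$ is not constant. This contradicts Lemma \ref{all} or Lemma \ref{sharp}.
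\end{proof}

The second auxiliary problem links these estimates to elasticity.

\begin{problem}\label{layer}
Let $m\in\R^2\times\{0\}$ and $k\ge0$ be constant. Given $(F,f,\tau,g)\in Y_0$, find $(u,p)\in X_0$ such that $p$ and $h=u_3|_{\T}+g$ satisfy \eqref{law}, and
$$a(u,v)=\int_\Pi(F:\nabla v+f\cdot v)+\langle\tau,v\rangle+\langle p,(e_3-m)\cdot v\rangle,\qquad\forall v\in V.$$
\end{problem}

Let $\mathcal Np$ be the trace on $\T$ of $u_3$, where $u\in V$ is produced by the traction $p(e_3-m)$ alone. The operator $\mathcal N:H^{-1/2}\to H^{1/2}$ is bounded.

\begin{lemma}\label{symbol}
Let $b=\beta m$. Then $\mathcal N=c_1S+\mathcal R$, where $c_1>0$ and $\mathcal R$ is bounded from $H^{-1/2}$ to $C^n$ for every $n$. Moreover, $\langle p,\mathcal Np\rangle\ge c\|p\|^2_{H^{-1/2}}$ with $c>0$.
\end{lemma}
\begin{proof}
The operator $\mathcal N$ commutes with translations, so it is a Fourier multiplier. We first recall the Boussinesq--Cerruti computation on the half-space $x_3>0$.

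Let $\varrho=G/(\lambda+G)$, so that $\beta=\varrho/(1+\varrho)$. For harmonic $\psi_1,\psi_2$, the formula
$$2Gu=\nabla\psi_2+x_3\nabla\psi_1-(1+2\varrho)\psi_1e_3$$
defines a solution of the homogeneous Lam\'e system. At $x_3=0$,
$$\sigma_{33}=\partial_3^2\psi_2-(1+\varrho)\partial_3\psi_1,\qquad\sigma_{j3}=\partial_j(\partial_3\psi_2-\varrho\psi_1)\quad(j=1,2).$$
Take $\psi_l=A_le^{i\xi\cdot x'-|\xi|x_3}$ with $\xi\ne0$, and put $s=|\xi|A_2+\varrho A_1$. The traction $t=-\sigma e_3$ has amplitudes $t'=i\xi s$ and $t_3=-|\xi|(s+A_1)$. The amplitude of $2Gu_3$ is
$$-s-(1+\varrho)A_1=(1+\varrho)\Bigl(\frac{t_3}{|\xi|}-\beta\,\frac{i\xi\cdot t'}{|\xi|^2}\Bigr).$$
A tangential traction orthogonal to $\xi$ produces a displacement parallel to itself, with $u_3=0$. So the last expression is valid for all $t$. For $t=e_3-m$ it gives the symbol of $c_1S$, with $c_1=(1+\varrho)/(2G)$.

Multiply the half-space solution by a cutoff in $x_3$ that equals $1$ on $[0,1/2]$ and vanishes near $1$. The result solves the problem in $\Pi$ up to an error $O(e^{-|\xi|/3})$ in $V^*$. Hence the symbol of $\mathcal R$ decays exponentially.

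For coercivity, write $\mathcal N=\mathcal N_0+\mathcal N_m$, according to the tractions $pe_3$ and $-pm$. If $u^0$ is the response to $pe_3$, then $\langle p,\mathcal N_0p\rangle=a(u^0,u^0)$. This is at least $c\|p\|^2_{H^{-1/2}}$, because the trace map is onto $H^{1/2}$.

The symbol $n_m(\xi)$ of $\mathcal N_m$ is linear in $m$. Rotation by $\pi$ about the $x_3$-axis gives $n_{-m}(-\xi)=n_m(\xi)$, so $n_m$ is odd in $\xi$. Since $\mathcal N_m$ is real, $n_m(-\xi)=\overline{n_m(\xi)}$. Thus $n_m$ is purely imaginary, and $\langle p,\mathcal N_mp\rangle=0$.
\end{proof}

\begin{lemma}\label{solve}
Let $0<\alpha<\alpha_*(\beta|m|)$. For each $y=(F,f,\tau,g)\in Y_0$, Problem \ref{layer} has a unique solution $\mathcal S_ky$. There is a constant $C$, independent of $k\ge0$, such that
$$\|\mathcal S_ky-\mathcal S_ky'\|_{X_0}\le C\|y-y'\|_{Y_0},\qquad\|\mathcal S_ky\|_{X_i}\le C\|y\|_{Y_i}\quad(y\in Y_i,\ i=0,1,2).$$
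\end{lemma}
\begin{proof}
Let $\bar u$ be the solution in Lemma \ref{linear}, and put $\varphi=\bar u_3|_{\T}+g$. Problem \ref{layer} is equivalent to \eqref{law} with $h=\mathcal Np+\varphi$. By Lemma \ref{linear}, it suffices to solve this scalar problem and to estimate $p$ in terms of $\varphi$.

For $k>0$, let $\Phi_k(h)=\frac1{2k}\int(h^-)^2$. Let $\Phi_0$ be the indicator function of $\{h\ge0\}$ in $H^{1/2}$. Then \eqref{law} says that $-p\in\partial\Phi_k(h)$. By Lemma \ref{symbol}, $\mathcal N^{-1}$ exists and is bounded and coercive. Lemma \ref{VI}, applied to $h\mapsto\mathcal N^{-1}(h-\varphi)$, gives a unique solution.

For two solutions, monotonicity gives $\langle p-p',h-h'\rangle\le0$. Hence
\begin{equation}\label{lip}
\|p-p'\|_{H^{-1/2}}\le C\|\varphi-\varphi'\|_{H^{1/2}}.
\end{equation}
Zero data give the zero solution, so both estimates in $X_0$ follow. Applying \eqref{lip} to translates of $\varphi$ gives $\|p\|_{H^{1/2}}\le C\|\varphi\|_{H^{3/2}}$. This is the case $i=1$.

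Let $i=2$, and suppose first that $k>0$. Since $h\in H^{1/2}\subset L^4$, we have $p\in L^4$ and $\mathcal Np\in W^{1,4}\subset C^{1/2}$. So $p=h^-/k\in C^\alpha$. Apply Lemma \ref{apriori} to $h/c_1=Sp+(\varphi+\mathcal Rp)/c_1$, with parameter $k/c_1$. Together with \eqref{lip}, it gives $\|p\|_{C^\alpha}\le C\|\varphi\|_{C^{1,\alpha}}$, uniformly in $k>0$.

As $k\to0$, a subsequence of these pairs $(p,h)$ converges uniformly to a solution for $k=0$ that obeys the same bound. Uniqueness completes the proof.
\end{proof}

We now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
(i) \emph{Flattening.} Choose coordinates with $x_0=0$ and $\nu(0)=-e_3$. Let $\Theta$ be a $C^3$ diffeomorphism from a half-ball onto a neighbourhood of $0$ in $\overline\Omega$, with $\Theta(0)=0$ and $\nabla\Theta(0)=I$. Let $Q$ be a $C^2$ field of rotations with $Q(0)=I$ and $Qe_3=-\nu\circ\Theta$ on $x_3=0$.

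Replace $u,p,g$ by $Q^T(u\circ\Theta)$, $p\circ\Theta$ and $g\circ\Theta$. Then $h=u_3+g$ and \eqref{law} is unchanged. Equation \eqref{weak} takes the form
\begin{equation}\label{flat}
\int(A\nabla u+A_1u):\nabla v+\int(A_2\nabla u+A_3u)\cdot v=\int\tilde f\cdot v+\langle p,q\cdot v\rangle,
\end{equation}
where $\|\tilde f\|_{L^6}\le C\|f\|_{L^6}$. The coefficients, which include the Jacobians, are Lipschitz. They satisfy $A(0)\nabla u=\mathbb C\eps(u)$, with the moduli taken at $x_0$, and $q(0)=e_3-m(x_0)$. We use Problem \ref{layer} with these frozen values.

Next replace $u,p,g,k$ by $u(r\,\cdot)/r$, $p(r\,\cdot)$, $g(r\,\cdot)/r$ and $k/r$. This preserves the form of \eqref{law} and \eqref{flat}. Take $\eta_0\in C_c^\infty(B_2)$ with $\eta_0=1$ on $B_1$. For the rescaled coefficients, put
$$\mathsf E=\eta_0(A-A(0)),\qquad\mathsf e=\eta_0(q-q(0)),$$
and regard these as fields on $\Pi$ and $\T$. Their $W^{1,\infty}$ norms are $O(r)$.

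\emph{Localization.} Let $0\le\eta\in C_c^\infty(B_1)$. The pair $(\eta p,\eta h)$ satisfies \eqref{law}. Testing \eqref{flat} with $\eta v$, $v\in V$, shows that $(\eta u,\eta p)\in X_0$ is a fixed point of the map
$$\mathcal T(U,P)=\mathcal S_k\bigl(F-\mathsf E\nabla U,\ f_\eta,\ P\mathsf e,\ \eta g\bigr),$$
where
$$F=A(u\otimes\nabla\eta)-\eta A_1u,\qquad f_\eta=\eta(\tilde f-A_2\nabla u-A_3u)-(A\nabla u+A_1u)\nabla\eta.$$
Multiplication by a Lipschitz function is bounded on $L^2$, $H^1$, $H^{\pm1/2}$ and $C^\alpha$. By Lemma \ref{solve}, we can fix $r$, independently of $k$ and $\eta$, so that $\mathcal T$ is a contraction on $X_0$ and
$$\|\mathcal Tz\|_{X_i}\le\tfrac12\|z\|_{X_i}+C\|(F,f_\eta,0,\eta g)\|_{Y_i},\qquad i=1,2.$$
The iterates $\mathcal T^n0$ converge in $X_0$ to $(\eta u,\eta p)$. They stay bounded in $X_i$ whenever the data lie in $Y_i$. In that case,
\begin{equation}\label{loc}
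\|(\eta u,\eta p)\|_{X_i}\le2C\|(F,f_\eta,0,\eta g)\|_{Y_i}.
\end{equation}

First take $\eta=1$ on $B_{1/2}$. Since $u\in H^1$, the data lie in $Y_1$. So \eqref{loc} bounds $u$ in $H^2$ on the half-ball of radius $1/2$, and hence in $W^{1,6}$ and $C^{1/2}$ there. Now take $\eta\in C_c^\infty(B_{1/2})$ with $\eta=1$ on $B_{1/4}$. Then $F\in C^{1/2}$ and $f_\eta\in L^6$, so the data lie in $Y_2$. Estimate \eqref{loc} with $i=2$ proves (i).

(ii) Rotate so that $b=\beta m=-\gamma e_1$, and write $\theta=\theta(\gamma)$. Let $p$ be a periodic function of $x_1$ that equals $(x_1^+)^\theta$ near $0$ and is smooth elsewhere. Let $u\in V$ be produced by the traction $p(e_3-m)$.

Since $\cot\pi\theta=\gamma$, Lemma \ref{basic}(c) and \eqref{SM} show that, near $0$ and up to a smooth function,
$$\partial_1^2Sp=-Mp=\frac\theta{\sin\pi\theta}\,|x_1|^{\theta-1}\mathbf 1_{x_1<0}.$$
By Lemma \ref{symbol}, there is a smooth $g$ such that
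$$u_3+g=\frac{c_1}{(1+\theta)\sin\pi\theta}\,(x_1^-)^{1+\theta}$$
near $0$ on $\T$. Thus \eqref{law} holds there with $k=0$. So $(u,p)$ is a weak solution in a small ball, with $p=(x_1^+)^\theta$.
\end{proof}

\section{An application to a viscoelastic layer with long memory, damage and wear}

Let $I=[0,T]$. A viscoelastic layer $\Pi$ is clamped at $x_3=1$. At $x_3=0$ it meets a foundation that slides with constant velocity in the direction $-n^*$. The constant $k\ge0$ is now the wear coefficient multiplied by the sliding speed. The friction coefficient $\mu\ge0$ is constant, and $\kappa,\lambda_D,\lambda_E,\lambda_w$ are positive constants.

\begin{problem}\label{visc}
Find a displacement $u$, a stress $\sigma$, a damage field $\zeta$ with values in $(0,1]$, a pressure $p$ and a wear $w$ such that
\begin{align}
\sigma=\mathcal A(\eps(u))+\int_0^t\mathcal B(t-s,\eps(u(s)),\zeta(s))\,ds+\mathbb C\eps(\dot u),\quad-\operatorname{Div}\sigma=f_0&\quad\text{in }\Pi,\\
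\dot\zeta-\kappa\Delta\zeta+\partial I_{[0,1]}(\zeta)\ni\lambda_D\frac{1-\zeta}\zeta-\frac{\lambda_E}2|\eps(u)|^2+\lambda_w&\quad\text{in }\Pi,\label{dam}\\
p=-\sigma_\nu\ge0,\quad\dot u_\nu-\dot w\le g,\quad p\,(\dot u_\nu-\dot w-g)=0&\quad\text{on }\T,\label{con}\\
-\sigma_\tau=\mu\,p\,n^*,\qquad\dot w=kp&\quad\text{on }\T,\label{wear}
\end{align}
with $u=0$ at $x_3=1$, $\partial_\nu\zeta=0$ on $\partial\Pi$, and $(u,\zeta,w)(0)=(u_0,\zeta_0,0)$.
\end{problem}

\begin{remark}
The form of the constitutive law, the damage equation and the constraint on the velocity follow \cite{CCHX}. Our geometry and viscosity are more special. Our contact law is also different: wear relaxes the constraint \eqref{con}, and \eqref{wear} uses the whole normal stress. For $k>0$ one gets $p=(\dot u_\nu-g)^+/k$. A smallness condition like that of \cite{CCHX} would then require a viscosity of order $(1+\mu)/k$.
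\end{remark}

Let $\mathbb S^3$ denote the space of symmetric $3\times3$ matrices. We assume the following.
\begin{itemize}
\item[H(1):] The viscosity tensor $\mathbb C$ is constant and isotropic, as in Section 2. We compute $\beta$ from its moduli and fix $0<\alpha<\alpha_*(\mu\beta)$.
\item[H(2):] $\mathcal A:\mathbb S^3\to\mathbb S^3$ is Lipschitz. The map $\mathcal B:I\times\mathbb S^3\times[0,1]\to\mathbb S^3$ is continuous, and it is Lipschitz in its last two arguments, uniformly in the first.
\item[H(3):] $f_0\in C(I;L^6)$, $g\in C(I;C^{1,\alpha})$ and $u_0\in V\cap C^{1,\alpha}$. The function $\zeta_0:\overline\Pi\to(0,1]$ is Lipschitz.
\end{itemize}

\begin{theorem}\label{appl}
Assume H(1)--H(3), with arbitrary $T>0$, $\mu\ge0$ and $k\ge0$. Then Problem \ref{visc} has exactly one solution such that
$$u\in C^1(I;V),\quad\sup_I\|\dot u\|_{C^{1,\alpha}}<\infty,\quad p\in C(I;H^{-1/2}),\quad\zeta\in H^1(I;L^2)\cap L^2(I;H^2).$$
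There is a constant $C$, independent of $k$, such that on $I$
$$\|\dot u\|_{C^{1,\alpha}}+\|\sigma\|_{C^\alpha}+\|p\|_{C^\alpha}\le C,\qquad\|\dot w\|_{C^\alpha}\le Ck,\qquad\zeta\ge1/C.$$
\end{theorem}
\begin{proof}
I) \emph{The damage equation.} Replace $\frac12\lambda_E|\eps(u)|^2$ in \eqref{dam} by a given bounded function $e\ge0$. The result is the $L^2$ gradient flow, with forcing $\lambda_w-e$, of the convex functional
$$\int_\Pi\Bigl(\frac\kappa2|\nabla\zeta|^2+\lambda_D(\zeta-\log\zeta)\Bigr),\qquad0<\zeta\le1.$$
The datum $\zeta_0$ has finite energy. By the standard theory of such flows \cite{Bre,Bar}, there is a unique solution in $H^1(I;L^2)\cap L^2(I;H^2)$. Two solutions satisfy
\begin{equation}\label{dlip}
\|\zeta_1(t)-\zeta_2(t)\|_{L^2}\le\int_0^t\|e_1-e_2\|_{L^2}\,ds.
\end{equation}

Fix $t$. Let $\bar e=\|e\|_{L^\infty((0,t)\times\Pi)}$ and $\zeta_*=\min\{\min\zeta_0,\lambda_D/(\lambda_D+\bar e)\}$. Where $\zeta<\zeta_*$, the constraint is inactive and the source is nonnegative. Testing with $(\zeta_*-\zeta)^+$ gives $\zeta\ge\zeta_*$ on $[0,t]$. Also $\dot\zeta=\Delta\zeta=0$ a.e.\ on $\{\zeta=1\}$. Hence $|\dot\zeta-\kappa\Delta\zeta|\le C(1+\bar e)$ on $(0,t)\times\Pi$.

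For $s\le1$, the Neumann heat semigroup at time $s$ maps $L^\infty$ to $C^\alpha$ with norm $O(s^{-\alpha/2})$. Let $s_0=(1+\bar e)^{-1}$. If $t\ge s_0$, apply Duhamel's formula on $[t-s_0,t]$ and use $0<\zeta\le1$. If $t<s_0$, apply it on $[0,t]$ and use that $\zeta_0$ is Lipschitz. In both cases,
\begin{equation}\label{dhol}
\|\zeta(t)\|_{C^\alpha}\le C(1+\bar e)^{\alpha/2}.
\end{equation}

II) \emph{The fixed point map.} Let $v\in C(I;V)$ be bounded in $C^{1,\alpha}$. Put $u=u_0+\int_0^tv\,ds$, let $\zeta$ solve \eqref{dam}, and set
$$F_v(t)=\mathcal A(\eps(u(t)))+\int_0^t\mathcal B(t-s,\eps(u(s)),\zeta(s))\,ds.$$
Then $F_v\in C(I;L^2)$. The right side of \eqref{dhol} grows sublinearly in $\sup|\eps(u)|$. Therefore H(2) gives
$$\|F_v(t)\|_{C^\alpha}\le C\Bigl(1+\int_0^t\|v\|_{C^{1,\alpha}}ds\Bigr).$$

Define $(\mathcal Gv(t),p_v(t))=\mathcal S_k(-F_v(t),f_0(t),0,g(t))$, with $m=\mu n^*$. After substituting $\dot w=kp$, condition \eqref{con} is \eqref{law} for $h=\dot u_3+g$. So the solutions in the stated class correspond exactly to the fixed points $v=\dot u$ of $\mathcal G$. By Lemma \ref{solve}, $(\mathcal Gv,p_v)\in C(I;X_0)$ and
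\begin{equation}\label{inv}
\|\mathcal Gv(t)\|_{C^{1,\alpha}}+\|p_v(t)\|_{C^\alpha}\le C_1\Bigl(1+\int_0^t\|v\|_{C^{1,\alpha}}ds\Bigr),
\end{equation}
with $C_1$ independent of $k$. Thus $\mathcal G$ preserves the nonempty closed subset
$$\mathcal K=\{v\in C(I;V):\|v(t)\|_{C^{1,\alpha}}\le C_1e^{C_1t}\text{ for all }t\in I\}$$
of $C(I;V)$.

III) \emph{Contraction.} Let $v_1,v_2$ be bounded in $C^{1,\alpha}$ by a number $R$. The corresponding strains are bounded, so $\|e_1-e_2\|_{L^2}\le C_R\|u_1-u_2\|_V$. By \eqref{dlip}, H(2) and Lemma \ref{solve},
\begin{equation}\label{volt}
\|\mathcal Gv_1(t)-\mathcal Gv_2(t)\|_V\le C_R\int_0^t\|v_1-v_2\|_V\,ds.
\end{equation}
For large $\varkappa$, the map $\mathcal G$ is therefore a contraction on $\mathcal K$ in the norm $\max_Ie^{-\varkappa t}\|v(t)\|_V$. Banach's theorem gives a solution.

Estimate \eqref{volt} applies to any two solutions in the stated class, so Gronwall's inequality gives uniqueness. The bounds follow from $\dot u\in\mathcal K$, the estimate for $F_v$, \eqref{inv}, \eqref{wear} and $\zeta\ge\zeta_*$.
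\end{proof}

\end{document}
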